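\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\num}{\mathrm{num}}
\newcommand{\den}{\mathrm{den}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Det}{Det}

\title{A Separation of Weakly and Strongly Polynomial Time\\ and its Application to Tensor Scaling}
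\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix scaling, the Forster transform and, most recently, linear programming have all been given strongly polynomial algorithms. We show that, under a standard cryptographic assumption, this pattern fails for a basic convex problem. A low-rank matrix can be recovered exactly in polynomial time from measurements with the restricted isometry property. We prove that no {\em strongly} polynomial algorithm does so, unless Learning Parity with Noise is easy. Under the multivariate quadratic assumption, the separation holds even against improper learners. The proof compiles a strongly polynomial algorithm over the rationals into a polynomial time algorithm over any prime field, including $\F_2$.

We also give a negative answer, for tensor scaling, to a question of Diakonikolas, Tzamos and Kane. Computing a constant-accuracy scaling in strongly polynomial time is impossible unconditionally. Solving even the associated gap decision problem would yield an efficient test for nearly linear slice rank over finite fields. We conjecture that no such test exists, and prove that every rank method stops at slice rank $O(\sqrt n)$.
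\end{abstract}

\section{Introduction}

\subsection{Strongly Polynomial Time and Its Limits}

An algorithm on $N$ rational numbers is {\em strongly polynomial} if it makes $\poly(N)$ arithmetic operations and comparisons, and keeps all numbers polynomially long in the size of the input~\cite{GLS88}. A {\em weakly} polynomial algorithm may spend more operations on longer numbers. Convex optimization usually gives algorithms of the second kind.

Many of these algorithms have later been made strongly polynomial. This was done for combinatorial linear programs~\cite{Tar86} and for matrix scaling~\cite{LSW00}. Diakonikolas, Tzamos and Kane~\cite{DTK23} did it for approximate Forster transforms and for improper learning of halfspaces, and Dadush and Ramachandran~\cite{DR24} for high-precision frame scaling. In 2026, a strongly polynomial algorithm was announced for all of linear programming~\cite{Ope26,LTF26}.

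The classical negative results concern tasks such as approximating a root or testing an arithmetic property of an integer~\cite{MST91,Hoc94}. There, no bounded number of operations suffices even for a constant number of inputs. Such results do not address the situation in which linear programming stood for decades: some bound in terms of the dimension is known, and the issue is whether it can be made polynomial. This leads to the following question:
\begin{center}
{\em Is there a natural problem of this kind that is solvable in polynomial time,\\ but not in strongly polynomial time?}
\end{center}
Our main result (Theorem~\ref{thm:main}) says that there is, if Learning Parity with Noise is hard.

\subsection{Low-Rank Recovery and Tensor Scaling}

\paragraph{Low-Rank Recovery}
Matrices $A_1,\dots,A_m\in\Q^{n\times n}$ define a measurement map $\M(Z)=(\langle A_i,Z\rangle)_{i\le m}$. We say that $\M$ has the {\em restricted isometry property (RIP) for rank $r$} if, for some $\kappa>0$,
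\[
0.9\,\|Z\|_F^2\le\kappa\,\|\M(Z)\|_2^2\le1.1\,\|Z\|_F^2\qquad\text{for all real $Z$ of rank at most $3r$.}
\]

\begin{definition}[Low-Rank Recovery]\label{def:lrr}
The input is a rank $r$, a map $\M$ with the RIP for rank $r$, and $y\in\Q^m$. The output is a rational matrix $Z$ with $\rank Z\le r$ and $\M(Z)=y$, or the answer ``none''. The latter is allowed only if there is no such $Z$ whose bit complexity is at most the length of the input.
\end{definition}

This is the matrix analogue of compressed sensing, and it is classically solved by semidefinite programming~\cite{RFP10,CP11} or projected gradient descent~\cite{JMD10}. A solution, when it exists, is unique even over $\C$ (apply the RIP to real and imaginary parts). Elimination therefore finds it with a number of operations depending only on $n$ and $m$. The version for sparse vectors is a linear program~\cite{CT05}.

\paragraph{Tensor Scaling}
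A nonzero tensor $T\in\R^{n\times n\times n}$ has three flattenings $T_{(i)}\in\R^{n\times n^2}$ and three {\em marginals} $\rho_i(T)=T_{(i)}T_{(i)}^\top/\|T\|^2$. An {\em $\eps$-scaling} of $T$ is a triple of invertible matrices such that $S=(g_1\otimes g_2\otimes g_3)T$ satisfies
\[
\tfrac{1-\eps}{n}\,I\preceq\rho_i(S)\preceq\tfrac{1+\eps}{n}\,I\qquad(i=1,2,3).
\]
The obstruction to scaling is the {\em null cone}, the common zero set of all homogeneous $\mathrm{SL}_n(\C)^3$-invariants of positive degree. It is a proper algebraic subset, since it omits the diagonal tensor. The {\em $\eps$-scaling problem} is to output an $\eps$-scaling or to report correctly that $T$ is in the null cone. For entries of bit complexity $b$, it is solvable in time $\poly(n,b,1/\eps)$~\cite[Theorem~1.1]{BGOWW18}. The last open problem of~\cite{DTK23} asks, in the case of tensors:
\begin{center}
{\em Can tensors be scaled in strongly polynomial time when $\eps$ is not too small?}
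\end{center}

A {\em slice} is a tensor with a flattening of rank at most one. We write it as $u\otimes_iB$, with the vector $u$ in direction $i$. The {\em slice rank} of $T$ is the least number of slices that sum to $T$. For every $\eps<1$, an $\eps$-scaling algorithm solves the following problem (Lemma~\ref{lem:unstable}).

\begin{definition}[Gap Tensor Scaling]
Given $T\in\Q^{n\times n\times n}$, accept if $T$ has slice rank at most $n/2$, and reject if $T$ is outside the null cone.
\end{definition}

\subsection{Our Results}

We use two standard assumptions. {\em Learning Parity with Noise (LPN)}~\cite{BFKL93} asks to distinguish $(H,H\sigma+e)$ from uniform, where $H\in\F_2^{m\times d}$ and $\sigma\in\F_2^d$ are uniform and $e$ has independent entries equal to $1$ with probability $\mu$. The {\em multivariate quadratic problem (MQ)}~\cite{BGP06} asks to distinguish $(A_i,x^\top A_ix)_{i\le m}$ from uniform, where $A_i\in\F_p^{n\times n}$ and $x\in\F_p^n$ are uniform. MQ is believed to be hard whenever $m\le n^{2-\delta}$ for a constant $\delta>0$. To {\em break} either problem is to achieve inverse polynomial advantage in randomized polynomial time.

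\begin{theorem}[Weakly but Not Strongly Polynomial]\label{thm:main}
Low-Rank Recovery is solvable in deterministic polynomial time. If it has a randomized strongly polynomial algorithm, then LPN with $m=d^2$ samples and noise rate $\mu=1/\log^8d$ can be broken.
\end{theorem}

The first sentence is essentially known, and the second is our contribution. In fact, such an algorithm would break {\em every} quadratic pseudorandom generator over $\F_2$ that stretches $n$ bits to $n\log^3n$ bits (Proposition~\ref{prop:quadratic}).

The halfspace learner of~\cite{DTK23} became strongly polynomial by being improper. That route is closed here. Consider an unknown $Z\in\Z^{n\times n}$ of rank at most $\lceil\log^2n\rceil$. An example is a pair $(A,\langle A,Z\rangle)$, where the entries of $A$ are independently $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. A {\em learner} gets $m$ examples and a fresh $A$, and must output $\langle A,Z\rangle$ with probability at least $2/3$.

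\begin{theorem}[Improper Learning Does Not Help]\label{thm:learn}
There is a polynomial time learner with $m=O(n\log^2n)$, and a strongly polynomial learner with $m=O(n^2)$. A strongly polynomial learner with $m\le n^{2-\delta}$ would break MQ over $\F_2$ with $m+1$ equations.
\end{theorem}

For tensor scaling we prove two statements. The first answers the question of~\cite{DTK23} as posed, but only because writing down a scaling can require a square root. The second shows an obstruction that remains when the output is a single bit.

\begin{theorem}[Tensor Scaling]\label{thm:tensor}
\leavevmode
\begin{enumerate}
\item[(a)] For $\eps<1/3$, no algorithm solves the $\eps$-scaling problem for all $2\times2\times2$ integer tensors with a bounded number of arithmetic operations, comparisons and floors.
\item[(b)] Suppose Gap Tensor Scaling has a strongly polynomial algorithm. Then there is a randomized polynomial time algorithm that, for every prime $p$ and all large $n$, accepts each $T\in\F_p^{n\times n\times n}$ of slice rank at most $n/\log^5n$ with probability at least $0.9$, and accepts a uniformly random $T$ with probability at most $0.1$.
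\end{enumerate}
\end{theorem}

We do not know how to rule out the conclusion of (b) from LPN or MQ. We therefore state its failure as a separate conjecture, which has not been studied as those assumptions have.

\begin{conjecture}[Planted Slice Rank]\label{conj}
For every sequence of primes $p\le2^{\poly(n)}$, no polynomial size circuits distinguish, with constant advantage, a uniform tensor in $\F_p^{n\times n\times n}$ from a sum of $\lfloor n/(3\log^5n)\rfloor$ slices $u\otimes_iB$ in each direction $i$, with all $u$ and $B$ uniform.
\end{conjecture}

Flattening a $\sqrt n\times\sqrt n\times n$ subtensor detects slice rank up to about $\sqrt n$. As evidence for the conjecture, we show that no linear map to matrices, of any size, certifies more by subadditivity of rank.

\begin{theorem}[Barrier for Rank Methods]\label{thm:barrier}
Let $\F$ be an infinite field and $L$ a linear map from $\F^{n\times n\times n}$ to matrices. If $\rank L(S)\le\rho$ for every slice $S$, then $\rank L(T)\le56\sqrt n\,\rho$ for every $T$.
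\end{theorem}

Theorems~\ref{thm:main}, \ref{thm:learn} and~\ref{thm:tensor}(b) use the standard model (Definition~\ref{def:model}), which is the model of the new linear programming algorithms~\cite{LTF26}. The algorithms of~\cite{DTK23,DR24} also round numbers. Section~\ref{sec:rounding} therefore treats two further models. A {\em rounding algorithm} may take floors and approximate roots, and its numbers may be arbitrarily long. An {\em integer algorithm} need only handle integer inputs and may take floors, but its bit complexity grows linearly with that of the input.

\begin{theorem}[Rounding Does Not Help]\label{thm:rounding}
If Low-Rank Recovery has a rounding algorithm or an integer algorithm, even for $r=1$, then polynomial size circuits break MQ with $m=O(n)$ over some primes $p\le2^{\poly(n)}$. If Gap Tensor Scaling has such an algorithm, then Conjecture~\ref{conj} is false.
\end{theorem}

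\subsection{Our Techniques}

\paragraph{Extracting an Equation}
In both problems, the accepted inputs include the image of a polynomial map $G$, and rejected inputs come arbitrarily close to that image. Run the algorithm at a random point of the image. If each sign test were strict or trivial, nearby points would get the same answer. So some test examines a nonzero rational function $P/Q$ that vanishes at our point, and hence on the whole image. The identity $P\circ G=0$ does not mention the order of the reals, and it remains true modulo any prime.

This step separates matrices from vectors. Sparse vectors form a union of exponentially many subspaces, and an equation for one of them says nothing about the others. Low-rank matrices form a single irreducible variety.

\paragraph{Evaluating the Equation Modulo Two}
One cannot simply rerun the computation over $\F_2$. The function could have exponential degree, and the algorithm may divide by even numbers. We prove that the space bound forces polynomial degree: a rational function of at most exponential degree, whose values have $B$ bits on a long enough progression, has degree $O(B)$. We can then recover $P$ by interpolation, up to an unknown constant factor, from runs on rational inputs in a tiny box. Comparing two $2$-adic valuations removes that factor.

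\paragraph{Instances That Are Easy over $\R$ and Hard over $\F_2$}
Take any measurement map over $\F_2$, lift it to the integers, and add a large even multiple of a random sign map. The result has the RIP, so the algorithm must handle it. Modulo two it is the map we started with, which can encode LPN. For tensor scaling we have no such freedom, and the finite field problem we obtain is slice rank itself.

\subsection{Related Work}

Following the path of a generic input is a classical method in algebraic complexity~\cite{BCSS98}. The closest earlier use we know is by Cucker, Shub and Smale~\cite{CSS94}, who separate classes in Koiran's weak model with a hypersurface of exponential degree. That model bounds degrees by definition. We derive a degree bound from the space bound, and then exploit the {\em efficiency} of the equation. The variants of the strongly polynomial model are discussed in~\cite{DR24,DKNOV26}.

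Several of our tools adapt known ideas. The degree bound uses the determinant method of Bombieri and Pila~\cite{BP89}, estimated as in Laurent~\cite{Lau94}. Separating a numerator from a denominator along lines goes back to Kaltofen and Trager~\cite{KT90}. Quadratic encodings of sparse vectors appear in~\cite{GGNS23}, and highly divisible inputs are used against the floor operation in~\cite{MST91}. Theorem~\ref{thm:barrier} combines the tensor rank barrier of~\cite{EGOW18} with conditioning in the style of correlation rounding~\cite{BRS11}.

The relation between slice rank and the null cone is treated in~\cite{BGOWW18}, and membership in slice rank varieties in~\cite{BILPS19}. A planted problem related to Conjecture~\ref{conj}, with a hidden totally isotropic space, is studied in~\cite{LQTZ26}.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:transfer} gives the reduction to finite fields. Sections~\ref{sec:lrr} and~\ref{sec:tensor} apply it to low-rank recovery and to tensor scaling. Section~\ref{sec:rounding} handles rounding, and Section~\ref{sec:conc} lists open problems.

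\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Notation}
We write $[K]=\{1,\dots,K\}$, and logarithms are in base two. A rational number has {\em bit complexity} at most $B$ if, in lowest terms, its numerator and denominator are at most $2^B$ in absolute value. For a vector or matrix we take the maximum over entries. The {\em degree} of a rational function is the larger of the total degrees of its numerator and denominator in lowest terms. We often use the Schwartz--Zippel lemma: a nonzero polynomial of degree $D$ over an integral domain vanishes on at most a $D/|S|$ fraction of any grid $S^m$.

\begin{definition}[Strongly Polynomial Algorithm]\label{def:model}
The input is $N$ rationals held in registers, and dimension parameters bounded by $N$. A randomized Turing machine may load $0$ or $1$, copy, add, subtract, multiply or divide registers, and test the sign of a register. It learns about the registers only through sign tests, and it checks that each divisor is nonzero. The algorithm is {\em strongly polynomial} if, for every input of bit complexity $b$ and all coin flips, it halts within $s=\poly(N)$ steps and all numbers have bit complexity $\poly(N,b)$. It must be correct with probability at least $2/3$.
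\end{definition}

The possible runs form a tree of depth at most $s$ with at most $3^{s+1}$ nodes. At each node, every register is a formal fraction $\num/\den$ of polynomials in the inputs, obtained by the usual rules without cancellation. These polynomials have degree at most $D:=2^s$. On every input that reaches the node, $\den$ is nonzero and the fraction equals the content of the register.

\begin{fact}[{\cite[Theorem~2.3]{CP11}}]\label{fact:rip}
Fix a bounded distribution with mean zero and variance $v>0$. There are $C>2$ and $c>0$ with the following property. If $m\ge Cnr$ and all entries of $A_1,\dots,A_m$ are independent samples, then with probability $1-O(e^{-cm})$ every $Z$ of rank at most $3r$ satisfies $0.99\|Z\|_F\le\|\M(Z)\|_2/\sqrt{vm}\le1.01\|Z\|_F$.
\end{fact}

\section{From Strongly Polynomial Algorithms to Finite Fields}\label{sec:transfer}

Fix a strongly polynomial decision algorithm $\A$. We split its input as $(w,y)$, where $w$ is held fixed and $y\in\Q^m$ varies. Set $K=6000\cdot6^s$, which depends only on the number of inputs. The goal of this section is the following theorem.

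\begin{theorem}[Transfer]\label{thm:transfer}
There is a randomized polynomial time Turing machine with the following guarantee. Its input is $w$, a quadratic map $G:\Z^k\to\Z^m$ with integer coefficients, a prime $p$, and vectors $z_0,\dots,z_{\ell-1}\in\F_p^m$. Let $\lambda$ be the length of $(w,G)$, and put $z(\alpha)=\sum_j\alpha^jz_j\in\F_p[\alpha]^m$. Suppose that
\begin{enumerate}
\item[(i)] $\A$ accepts $(w,G(\theta))$ with probability $a$, for $\theta$ uniform in $[K]^k$; and
\item[(ii)] the rational points $y$ at which $\A$ accepts with probability at most $\beta$ are dense in $\R^m$.
\end{enumerate}
Then, for a bound $E=\poly(\lambda)$ determined by $\A$:
\begin{enumerate}
\item If $z(\alpha)\in G(\F_p[\alpha]^k)$, the machine accepts with probability at least $a-\beta-0.01-E/p^\ell$.
\item If the $z_j$ are independent and uniform, it accepts with probability at most $0.01+E/p^\ell$.
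\end{enumerate}
\end{theorem}

\subsection{Algorithm Pseudocode}

We omit $w$ from the notation. Let $B_0=\poly(\lambda)$ bound the bit complexity of all numbers in all runs on inputs $G(\theta)$ with $\theta\in[K]^k$. Set
\[
\eta=2^{-(3B_0+2)(s+1)},\qquad K'=4000\,D^2(\ell E+1),
\]
where $E$ is specified in Claim~\ref{cl:degree}. Algorithm~\ref{alg} rejects whenever one of its steps cannot be carried out.

\begin{algorithm}[ht]
\caption{The finite field distinguisher}\label{alg}
\begin{algorithmic}[1]
\Function{Distinguish}{$G,p,z_0,\dots,z_{\ell-1}$}
\State Draw $\theta\in[K]^k$, $\nu\in[K]^m$ and coins $\omega$ uniformly. Set $x_0\gets G(\theta)$.
\State Run $\A$ with coins $\omega$ on $x_0$ and on $x_0+(\eta/K)\nu$. If all sign tests agree, reject.
\State\label{line:f} Let $f(y)$ be the quantity examined by the first test at which the runs disagree.
\State Draw $z'_0,\dots,z'_{\ell-1}\in\F_p^m$ uniformly. Accept if and only if $\textsc{Val}(z)>\textsc{Val}(z')$.
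\EndFunction
\Function{Val}{$z$}
\State Lift each $z_j$ to $\hat z_j\in\{0,\dots,p-1\}^m$, and draw $\nu'\in[K']^m$ uniformly.
\State Set $\hat z(\alpha)\gets p\nu'+\sum_j\alpha^j\hat z_j$.
\State Interpolate a polynomial in $\Q[\alpha]$ through the values $\textsc{Num}(\hat z(\alpha))$, $\alpha=0,\dots,\ell E$.
\State \Return the least $p$-adic valuation of its coefficients ($\infty$ if all are zero).
\EndFunction
\Function{Num}{$x$}
\State Run $\A$ to get $f(x_0+\tau(x-x_0))$ at $\tau=\frac{j\eta}{2E(1+\|x-x_0\|_\infty)}$, $j=0,\dots,2E$.
\State Interpolate a reduced fraction in $\tau$ of degree at most $E$, with denominator $1$ at $\tau=0$.
\State \Return the value of its numerator at $\tau=1$.
\EndFunction
\end{algorithmic}
\end{algorithm}

Every run of $\A$ here uses the coins $\omega$ and an input of polynomial length, so it takes polynomial time on a Turing machine. The interpolations need only linear algebra and polynomial gcds over $\Q$. Hence Algorithm~\ref{alg} runs in polynomial time.

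\subsection{Short Values Force Small Degree}

The following lemma assumes nothing about the coefficients of $f$. This matters because, for all we know at this point, they are exponentially long.

\begin{lemma}\label{lem:degree}
Let $f\in\Q(t)$ have degree at most $D$. Suppose that $f(1),\dots,f(200D^5)$ are defined and have bit complexity at most an integer $B\ge1$. Then $f$ has degree at most $3B+2$.
\end{lemma}

\begin{proof}
Let $E=3B+2$, and assume that $f\ne0$ and $D>E$. Put $L=2E+2\le2D$ and $R=2L^3\le16D^3$. Call an integer $t\in[200D^5-L]$ {\em good} if it is at distance at least $2DR$ from every complex zero and pole of $f$. There are at most $2D$ zeros and poles, and each excludes an interval of at most $65D^4$ integers. So at least $68D^5$ integers are good, and they form at most $3D$ intervals. In particular, there are $6D$ consecutive good integers.

Fix a good $t$. Factoring $f$ over $\C$ shows that, for $|u|\le R$,
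\[
|f(t+u)|\le|f(t)|\,\bigl(1+\tfrac1{2D}\bigr)^D\bigl(1-\tfrac1{2D}\bigr)^{-D}\le2^{B+2}.
\]
Let $\Phi(\zeta)$ be the determinant of the $L\times L$ matrix whose row $j$, for $0\le j<L$, is
\[
\bigl(1,\ \zeta j,\ \dots,\ (\zeta j)^E,\quad f(t+\zeta j),\ \zeta j\,f(t+\zeta j),\ \dots,\ (\zeta j)^Ef(t+\zeta j)\bigr).
\]
It is holomorphic for $|\zeta|\le R/L$, and there $|\Phi(\zeta)|\le L^L\,2^{(B+2)(E+1)}R^{E(E+1)}$. Each column is a power series $\sum_ic_i\zeta^i\,(j^i)_j$. When we expand the determinant by multilinearity, only choices of distinct exponents $i$ contribute. Thus $\Phi$ vanishes at $0$ to order at least $\binom L2=(E+1)(2E+1)$. The Schwarz lemma gives
\[
|\Phi(1)|\le\bigl(2^{B+2}L^{2E+3}R^{-(E+1)}\bigr)^{E+1}\le2^{(B+1-E)(E+1)}<2^{-BL}.
\]
Multiplying row $j$ by the denominator of $f(t+j)$ shows that $\Phi(1)$ is a rational number with denominator at most $2^{BL}$. Therefore $\Phi(1)=0$.

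It follows that there are polynomials $p_t,q_t$ of degree at most $E$, not both zero, with $q_tf=p_t$ on the window $\{t,\dots,t+L-1\}$. Since $L>E$, we have $q_t\ne0$. If $t+1$ is also good, then $p_tq_{t+1}-p_{t+1}q_t$ has degree at most $2E$ and vanishes at $2E+1$ points, so it is zero. Hence $g=p_t/q_t$ is the same function for all of our $6D$ consecutive good integers. Their windows include at least $6D/L$ disjoint ones, and in each window $f=g$ at $L-E>L/2$ points or more. So $f-g$ has more than $3D$ zeros, while its degree is at most $2D$. We conclude that $f=g$.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg}}

Consider the run on $x_0$ with coins $\omega$. Call a sign test in this run {\em critical} if its formal numerator vanishes at $x_0$ but is not the zero polynomial in $y$.

\begin{claim}\label{cl:box}
Every $y$ with $\|y-x_0\|_\infty\le\eta$ follows the path of $x_0$ until the first critical test, or to the end if there is none. A critical test exists with probability at least $a-\beta$.
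\end{claim}

\begin{proof}
Nonzero numbers in the run on $x_0$ have magnitude between $2^{-B_0}$ and $2^{B_0}$. If the operands of an operation move by at most $\delta\le2^{-B_0-1}$, the result moves by at most $2^{3B_0+2}\delta$. By the choice of $\eta$, all registers in the two runs differ by at most $2^{-B_0-1}$ for as long as the paths agree. So a test of a number that is nonzero at $x_0$ has the same outcome at $y$. So does a test whose formal numerator is the zero polynomial. This proves the first statement.

Fix $\theta$. By (ii), the box around $x_0$ contains a rational $y$ that is accepted with probability at most $\beta$. Any $\omega$ that accepts $x_0$ without a critical test also accepts $y$. Averaging over $\theta$ gives the second statement.
\end{proof}

We set aside two failure events. The first is that $\num(G(\theta))=0$ although $\num\circ G\ne0$, for some test anywhere in the tree. It has probability at most $3^{s+1}\cdot2D/K=0.001$. The second is that the numerator of the first critical test vanishes at $x_0+(\eta/K)\nu$. It has probability at most $D/K\le0.001$. Outside these events, Algorithm~\ref{alg} rejects if there is no critical test, and otherwise Line~\ref{line:f} selects the first one.

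Assume the latter. Write $f=\num/\den=P/Q$ with $P,Q\in\Q[y]$ coprime, scaled so that $P$ has integer coefficients with greatest common divisor one. Then $\num=hP$ and $\den=hQ$ for a polynomial $h$, and $h(x_0)Q(x_0)\ne0$. Since $\num\circ G=0$ and $h\circ G\ne0$, we obtain
\begin{equation}\label{eq:PG}
P\circ G=0,\qquad P\not\equiv0\pmod p .
\end{equation}

\begin{claim}\label{cl:lines}
There is a nonzero polynomial $\Gamma(v)$ of degree at most $4D^2$ with the following property. If $\Gamma(v)\ne0$, then $P(x_0+\tau v)$ and $Q(x_0+\tau v)$ are coprime polynomials in $\tau$, of degrees $\deg P$ and $\deg Q$.
\end{claim}

\begin{proof}
Let $\Gamma$ be the product of their two leading coefficients and their resultant in $\tau$. Its degree is at most $2D+2D^2$. If the resultant were identically zero, the two polynomials would have a common factor in $\Q[\tau,v]$ of positive degree in $\tau$. The substitution $v\mapsto v/\tau$ is an automorphism of $\Q[\tau,\tau^{-1},v]$ that maps them to the coprime polynomials $P(x_0+v)$ and $Q(x_0+v)$. So the common factor is a unit of that ring, that is, a constant times a power of $\tau$. This contradicts $Q(x_0)\ne0$.
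\end{proof}

\begin{claim}\label{cl:degree}
The degrees of $P$ and $Q$ are at most $E$, for a fixed bound $E=\poly(\lambda)$.
\end{claim}

\begin{proof}
Choose $v\in\{0,\dots,4D^2\}^m$ with $\Gamma(v)\ne0$. For $t\in[200D^5]$, the point $y_t=x_0+t\eta v/(800D^7)$ lies in the box of Claim~\ref{cl:box} and has bit complexity $O(sB_0)$. The number $f(y_t)$ occurs in the run of $\A$ on $y_t$. By the space bound, it has bit complexity at most some $B_1=\poly(\lambda)$. Apply Lemma~\ref{lem:degree} to $t\mapsto f(y_t)$, and take $E=3B_1+2$. By Claim~\ref{cl:lines}, this function has the same degree as $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Suppose that $\Gamma(x-x_0)\ne0$. The points used by $\textsc{Num}(x)$ lie in the box, and $2E+1$ values determine a rational function of degree at most $E$. By Claim~\ref{cl:lines}, the numerator found is $P(x_0+\tau(x-x_0))/Q(x_0)$. Hence $\textsc{Num}(x)=P(x)/Q(x_0)$.

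In one call to \textsc{Val}, the probability that $\Gamma(\hat z(\alpha)-x_0)=0$ for some $\alpha\in\{0,\dots,\ell E\}$ is at most $(\ell E+1)\cdot4D^2/K'=0.001$. Otherwise the call interpolates the polynomial $P(\hat z(\alpha))/Q(x_0)$. Let $v_0$ be the $p$-adic valuation of $1/Q(x_0)$. Since $P(\hat z(\alpha))\in\Z[\alpha]$,
\[
\textsc{Val}(z)\ge v_0,\quad\text{with equality if and only if }P(z(\alpha))\ne0\text{ in }\F_p[\alpha].
\]
All our failure events together have probability less than $0.01$.

If $z(\alpha)\in G(\F_p[\alpha]^k)$, then $\textsc{Val}(z)>v_0$ by~\eqref{eq:PG}. If the $z_j$ are uniform, the coordinates of $z(\alpha)$ are independent and uniform in a subset of $\F_p[\alpha]$ of size $p^\ell$. By~\eqref{eq:PG} and Claim~\ref{cl:degree}, we then have $\textsc{Val}(z)=v_0$ except with probability $E/p^\ell$. Applied to $z'$, this gives the first conclusion, in view of Claim~\ref{cl:box}. Applied to $z$, it gives the second.
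\end{proof}

\section{Low-Rank Recovery: Proofs of Theorems~\ref{thm:main} and~\ref{thm:learn}}\label{sec:lrr}

In this section and the next, $n$ is large and $\ell=\lceil\log^2n\rceil$. Thus $E/p^\ell=o(1)$ whenever $\lambda=\poly(n)$.

\subsection{Attacking an Arbitrary Measurement Map over $\F_2$}

Let $C$ be the constant of Fact~\ref{fact:rip} for random signs.

\begin{proposition}\label{prop:quadratic}
Suppose Low-Rank Recovery has a strongly polynomial algorithm. Then there is a randomized polynomial time algorithm with the following guarantee. It receives any linear map $\overline\M:\F_2^{n\times n}\to\F_2^m$, an integer $t\ge1$ with $Cnt\ell\le m\le n^2$, and $z_0,\dots,z_{\ell-1}\in\F_2^m$. It accepts with probability at least $0.6$ if each $z_j$ is the image of a matrix of rank at most $t$. It accepts with probability at most $0.1$ if the $z_j$ are independent and uniform.
\end{proposition}

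\begin{proof}
Let $r=t\ell$. Lift the matrices defining $\overline\M$ to $\hat A_i\in\{0,1\}^{n\times n}$, draw uniform $R_i\in\{\pm1\}^{n\times n}$, and define $\M$ by
\[
A_i=\hat A_i+200n\,R_i .
\]
Then $\M\equiv\overline\M\pmod2$. We have $|\langle\hat A_i,Z\rangle|\le n\|Z\|_F$. So by Fact~\ref{fact:rip}, with probability $1-o(1)$ all $Z$ of rank at most $3r$ satisfy
\begin{equation}\label{eq:rip}
0.98\,\|Z\|_F\le\frac{\|\M(Z)\|_2}{200n\sqrt m}\le1.02\,\|Z\|_F .
\end{equation}
In that case $\M$ has the RIP for rank $r$.

Let $\A$ run the recovery algorithm on $(\M,y)$, and accept if it returns a matrix $Z$ with $\rank Z\le r$ and $\M(Z)=y$. Gaussian elimination is strongly polynomial~\cite{GLS88}, so $\A$ is too. Apply Theorem~\ref{thm:transfer} with $w=\M$, $p=2$, and
\[
G(U,V)=\M(UV^\top),\qquad U,V\in\Z^{n\times r}.
\]
By~\eqref{eq:rip}, the entries of the integer matrix $UV^\top$ are at most $\|G(U,V)\|_\infty$ in absolute value. The answer ``none'' is therefore not allowed, and $a\ge2/3$. Every accepted $y$ lies in the image of a polynomial map in $2nr<m$ variables, and hence in a proper algebraic subset of $\R^m$. So (ii) holds with $\beta=0$.

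Finally, suppose $z_j=\overline\M(U_jV_j^\top)$, where $U_j$ and $V_j$ have $t$ columns. Then $z(\alpha)=G(U,V)$ over $\F_2[\alpha]$, for $U=[U_0\ \alpha U_1\ \cdots\ \alpha^{\ell-1}U_{\ell-1}]$ and $V=[V_0\ \cdots\ V_{\ell-1}]$. Both bounds now follow from Theorem~\ref{thm:transfer}.
\end{proof}

A quadratic generator is a linear function of the rank one matrix $(1,x)(1,x)^\top$. It is therefore covered by the case $t=1$, together with the hybrid argument below.

\subsection{Encoding Noisy Parities}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The polynomial time algorithm is given in Appendix~\ref{app}. For the lower bound, let $H\in\F_2^{m\times d}$ be the LPN matrix, with $m=d^2$. Set
\[
h=\lfloor\log^4d\rfloor,\qquad c=\lceil m/h^2\rceil,\qquad n=ch+d,\qquad t=\lceil\log d\rceil .
\]
Then $n=\Theta(m/\log^4d)$ and $t\ell=O(\log^3d)$, so $Cnt\ell\le m\le n^2$ for large $d$.

On the diagonal of an $n\times n$ matrix, place $c$ blocks of size $h\times h$ and then one block of size $d\times d$. Assign to the indices $i\in[m]$ distinct positions $\pi(i)$ inside the first $c$ blocks. Define
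\[
\overline\M(Z)_i=Z_{\pi(i)}+\sum_{j=1}^dH_{ij}\,Z_{ch+1,\,ch+j}.
\]
Given $\sigma$ and $e$, write $e_i$ at position $\pi(i)$, write $\sigma$ in the first row of the last block, and fill the rest of the blocks with zeros. Since $\mu h^2\le1$, the probability that one of the first $c$ blocks has more than $t$ ones is at most $c/t!=d^{-\omega(1)}$. Otherwise every block has rank at most $t$, so it equals $U_aV_a^\top$ for matrices with $t$ columns. Stack the $U_a$ into $U$ and the $V_a$ into $V$. The matrix $UV^\top$ has rank at most $t$ and has the prescribed diagonal blocks. As $\overline\M$ reads only these blocks, $\overline\M(UV^\top)=H\sigma+e$.

By Proposition~\ref{prop:quadratic}, we can distinguish $\ell$ independent vectors $H\sigma_j+e_j$ from $\ell$ uniform vectors with advantage $1/2-o(1)$. Given a single challenge $(H,z)$, put $z$ in a random one of the $\ell$ positions. Fill the earlier positions with fresh vectors $H\sigma_j+e_j$, and the later ones with uniform vectors. This hybrid argument gives advantage $\Omega(1/\ell)$ against LPN.
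\end{proof}

\subsection{Improper Learning}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
With $O(n\log^2n)$ examples, Fact~\ref{fact:rip} gives the RIP. It also bounds the entries of $Z$ by twice the largest label, so the algorithm of Appendix~\ref{app} finds $Z$. Next, each example lies outside any fixed proper subspace with probability at least $1/2$. Hence $O(n^2)$ examples span $\Q^{n\times n}$ with high probability, and Gaussian elimination finds $Z$.

For the lower bound, take the uniform matrices $\bar A_1,\dots,\bar A_{m+1}\in\F_2^{n\times n}$ of an MQ instance. Replace each $1$ by an independent random sign. The resulting $A_i$ have the distribution of the examples, and $A_i\equiv\bar A_i\pmod 2$. Let $\A$ give the learner $(A_i,y_i)_{i\le m}$ and $A_{m+1}$, and accept if the prediction equals $y_{m+1}$. For fixed $y_1,\dots,y_m$, only finitely many values $y_{m+1}$ can be accepted. So (ii) holds with $\beta=0$.

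Let $G(U,V)=(\langle A_i,UV^\top\rangle)_{i\le m+1}$, where $U$ and $V$ have $\ell$ columns. The point $\theta=(U,V)$ is independent of the $A_i$, so the expectation of $a$ over the $A_i$ is at least $2/3$. If $z_j=(x_j^\top\bar A_ix_j)_i$ for every $j$, then $z(\alpha)$ lies in the image of $G$, as in Proposition~\ref{prop:quadratic}. Theorem~\ref{thm:transfer} therefore distinguishes such vectors from uniform ones with advantage at least $1/2$. The same hybrid argument completes the proof.
\end{proof}

\section{Tensor Scaling and Slice Rank}\label{sec:tensor}

\subsection{Proof of Theorem~\ref{thm:tensor}(b)}

We first record the standard reason why scaling solves the gap problem.

\begin{lemma}\label{lem:unstable}
For $\eps<1$, a tensor of slice rank at most $n/2$ has no $\eps$-scaling. Hence accepting exactly when an $\eps$-scaling algorithm reports the null cone solves Gap Tensor Scaling.
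\end{lemma}

\begin{proof}
A scaled tensor $S$ has the same slice rank. So there are orthogonal projections $\Pi_1,\Pi_2,\Pi_3$, of total rank at most $n/2$, with $\bigotimes_i(I-\Pi_i)\,S=0$. Let each $\Pi_i$ act on its own tensor factor. They commute, so $I-\bigotimes_i(I-\Pi_i)\preceq\sum_i\Pi_i$. This gives $1\le\sum_i\tr(\Pi_i\rho_i(S))\le(1+\eps)/2$, a contradiction.
\end{proof}

Let $\A$ be a strongly polynomial algorithm for Gap Tensor Scaling, with its error reduced to $0.01$ by a majority vote. Given $T\in\F_p^{n\times n\times n}$, let $z_0,\dots,z_{\ell-1}$ be disjoint diagonal subtensors of side $n'=\lfloor n/\ell\rfloor$. Put $r=\ell\lfloor n/\log^5n\rfloor$, and consider the quadratic map
\begin{equation}\label{eq:slices}
G(\theta)=\sum_{i=1}^3\sum_{j=1}^ru_{ij}\otimes_iB_{ij},
\end{equation}
where $\theta$ lists the vectors $u_{ij}$ and the matrices $B_{ij}$, all of side $n'$. We have $3r\le n'/2$ for large $n$, so $a\ge0.99$ in Theorem~\ref{thm:transfer}. The null cone is a proper algebraic subset, so (ii) holds with $\beta=0.01$.

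If $T$ has slice rank at most $n/\log^5n$, then so does each $z_j$. Then $z(\alpha)$ is a sum of at most $r$ slices over $\F_p[\alpha]$, and it lies in the image of $G$. If $T$ is uniform, then the $z_j$ are independent and uniform. Theorem~\ref{thm:transfer} gives the stated acceptance probabilities. \qed

\subsection{Proof of Theorem~\ref{thm:barrier}}

View the matrices $L(T)$ as elements of $X\otimes Y$. Passing to $(X/C)\otimes(Y/R)$ lowers ranks by at most $\dim C+\dim R$. We will find small subspaces $C$ and $R$ modulo which all {\em rank one} tensors have images of rank $O(\rho/\sqrt n)$. The following known fact then applies.

\begin{fact}[\cite{EGOW18}]\label{fact:egow}
If $\rank L(u\otimes v\otimes w)\le\sigma$ for all $u,v,w\in\F^n$, then $\rank L(T)\le8n\sigma$ for all $T$.
\end{fact}

\begin{proof}
Write $L(u\otimes v\otimes w)=\sum_{j\le\sigma}f_j\otimes g_j$ over the field $\F(u,v,w)$. Expand around a point where all $f_j$ and $g_j$ are defined, and take the part of degree $(1,1,1)$. The left side is unchanged, and the right side becomes a sum of at most $8\sigma$ products. In each product, one factor is constant or is linear in just one of $u,v,w$. That factor ranges in a fixed space of dimension at most $n$. The bound extends to all $T$ by linearity.
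\end{proof}

\paragraph{Choosing the Subspaces}
For a direction $i$ and a vector $u$, the matrices $L(u\otimes_iB)$ form a linear space with all ranks at most $\rho$. Let $C_i(u)$ and $R_i(u)$ be the column and row spaces of a member of maximum rank. By Flanders' lemma~\cite{Fla62},
\begin{equation}\label{eq:flanders}
L(u\otimes_iB)\in C_i(u)\otimes Y+X\otimes R_i(u)\qquad\text{for all }B.
\end{equation}
(Otherwise, adding a generic multiple of $L(u\otimes_iB)$ to that member would increase its rank.)

Fix a finite set $\Sigma\subset\F$ with $|\Sigma|>6(16\rho+1)$, and let $k=\lceil5\sqrt n\rceil$. Draw $k$ independent uniform triples $(u_1,u_2,u_3)$ from $(\Sigma^n)^3$. Let $C^{(j)}$ be the sum of the spaces $C_i(u_i)$ over the first $j$ triples, and define $R^{(j)}$ likewise. For a fresh triple, let $\bar C_i$ be the image of $C_i(u_i)$ in $X/C^{(j)}$, and put
\[
d_C=\sum_i\dim\bar C_i-\dim\sum_i\bar C_i,\qquad h_i(j)=\mathbf E\,[\dim\bar C_i]\in[0,\rho].
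\]
Define $d_R$ in the same way. The space $C^{(j)}+\sum_{i'<i}C_{i'}(u_{i'})$ is contained in a copy of $C^{(j+1)}$ that is independent of $u_i$. Adding the spaces $\bar C_i$ one at a time therefore gives
\[
\mathbf E\,[d_C]\le\sum_{i=2}^3\bigl(h_i(j)-h_i(j+1)\bigr).
\]
These bounds sum to at most $2\rho$ over $0\le j<k$, and the same holds for $d_R$. So we can fix $j<k$ and the first $j$ triples in such a way that $\mathbf E\,[d_C+d_R]\le4\rho/k$ over the fresh triple. At least half of all triples then have $d_C+d_R\le8\rho/k$. Let $\bar L$ be $L$ modulo $C^{(j)}$ and $R^{(j)}$.

\begin{claim}
Every triple satisfies $\rank\bar L(u_1\otimes u_2\otimes u_3)\le2(d_C+d_R)$.
\end{claim}

\begin{proof}
The kernel of the sum map on $\bar C_1\oplus\bar C_2\oplus\bar C_3$ has dimension $d_C$. Let $K_i\subseteq\bar C_i$ be its projections, and let $W=K_1+K_2+K_3$. Since $K_3\subseteq K_1+K_2$, we have $\dim W\le2d_C$. Modulo $W$, the spaces $\bar C_i$ are independent. Indeed, if $\sum_ic_i=\sum_ik_i$ with $c_i\in\bar C_i$ and $k_i\in K_i$, then $(c_i-k_i)_i$ is in the kernel, so $c_i\in K_i$. In the same way, the row spaces become independent modulo a space of dimension at most $2d_R$.

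After both quotients, split rows and columns into four blocks: the three independent spaces and a complement. The tensor $u_1\otimes u_2\otimes u_3$ is a slice in every direction. By~\eqref{eq:flanders}, block $(a,b)$ of its image can be nonzero only if $i\in\{a,b\}$ for each of $i=1,2,3$. This is impossible, so the image is zero.
\end{proof}

\paragraph{Completing the Proof}
The minors of $\bar L(u_1\otimes u_2\otimes u_3)$ of order $\lfloor16\rho/k\rfloor+1$ vanish on half of the grid and have degree less than $|\Sigma|/2$. Hence they vanish identically. Fact~\ref{fact:egow}, applied to $\bar L$, now gives
\[
\rank L(T)\le6(k-1)\rho+128n\rho/k\le56\sqrt n\,\rho .
\]
This proves Theorem~\ref{thm:barrier}. \qed

\section{Algorithms with Rounding}\label{sec:rounding}

A {\em rounding algorithm} is as in Definition~\ref{def:model}, with two more instructions: $x\mapsto\lfloor x\rfloor$, and $x\mapsto2^{\lfloor(\log x)/j\rfloor}$ for $x>0$ and a positive integer $j$ chosen by the control. It makes $\poly(N)$ steps, and its bit complexity is unrestricted. An {\em integer algorithm} is as in Definition~\ref{def:model} with the floor instruction added. It is run only on integer inputs, and its numbers must have bit complexity at most $\poly(N)\cdot(b+1)$.

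\subsection{Reducing a Rounding Algorithm Modulo a Large Prime}

\begin{lemma}\label{lem:round}
Let $\A$ be a rounding algorithm on $\Q^m$ that makes $s$ steps. Let $G:\R^k\to\R^m$ have degree at most three and integer coefficients, and let $\Theta=a+(0,1/q)^k$ with $a\in\Z^k$ and $q$ a positive integer. Let $\lambda$ bound $s$ and the length of $(G,a,q)$. Suppose that $\A$ accepts $G(\theta)$ with probability at least $2/3$ for a dense set of rational $\theta\in\Theta$, and accepts with probability at most $1/3$ on a dense set of rational points of $\R^m$. Then for some prime $p\le2^{\poly(\lambda)}$, a Boolean circuit of size $\poly(\lambda)$ accepts all of $G(\F_p^k)$ and at most a $0.01$ fraction of $\F_p^m$.
\end{lemma}

\begin{proof}
We use an explicit generic point. Let $\Delta=3D$, $\Lambda=(\Delta+1)^k$ and $\xi=2^{1/\Lambda}$. Define $\theta^*\in\Theta$ by $\theta^*_i=a_i+\xi^{(\Delta+1)^{i-1}}/(2q)$, and let $x^*=G(\theta^*)$.

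Let $F\in\Z[y]$ have degree at most $D$, with the absolute values of its coefficients summing to at most $2^H$. Suppose $F\circ G\ne0$. Distinct monomials in $\theta$ of degree at most $\Delta$ correspond to distinct powers of $\xi$. So $(2q)^\Delta F(x^*)$ is a nonzero integer polynomial in $\xi$ of degree less than $\Lambda$, with coefficient sum at most $2^{H+D\poly(\lambda)}$ in absolute value. As $\xi$ is an algebraic integer of degree $\Lambda$, the product of the conjugates of this number is a nonzero integer. Each conjugate has modulus at most twice the coefficient sum. Therefore
\begin{equation}\label{eq:liouville}
F(x^*)\ne0\qquad\text{and}\qquad\bigl|\log|F(x^*)|\bigr|\le2^{\poly(\lambda)}(H+1).
\end{equation}

Run $\A$ on the real point $x^*$ for at most $s$ steps, treating the result of each rounding instruction as a rational constant in the formal fractions. Sign tests and rounding instructions are step functions with rational breakpoints. Call such a step {\em critical} if its argument equals a breakpoint at $x^*$, but not identically.

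If a run has no critical step, then all points near $x^*$ follow it. If this held for each of the finitely many coin strings, the acceptance probability would be constant near $x^*$, contrary to our hypotheses. So some run has a critical step, say with argument $\num/\den$ and breakpoint $c/c'$. The integer polynomial $F=c'\num-c\,\den$ is nonzero and vanishes at $x^*$. By~\eqref{eq:liouville}, $F\circ G=0$. Moreover, $F$ is computed by a division-free circuit of size $O(s)$ with integer constants.

It remains to bound the coefficients of $F$. Let $2^{H_j}$ bound the coefficient sums of all formal numerators and denominators after $j$ steps. An arithmetic step gives $H_{j+1}\le2H_j+1$. At a rounding step with argument $x\ne0$, the result has bit complexity $O(1+|\log|x||)$, and so does $x$ if it is a breakpoint. By~\eqref{eq:liouville}, we get $H_{j+1}\le2^{\poly(\lambda)}(H_j+1)$. Hence the coefficients of $F$ have $2^{\poly(\lambda)}$ bits, and a nonzero one has at most $2^{\poly(\lambda)}$ prime factors. So $F\not\equiv0\pmod p$ for some prime $p$ with $100D<p\le2^{\poly(\lambda)}$. The required circuit evaluates $F$ modulo $p$ and accepts if the value is zero.
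\end{proof}

\subsection{Integer Inputs}

\begin{lemma}\label{lem:multiples}
Consider an algorithm that makes a bounded number of arithmetic operations, sign tests and floors. Fix its coins, and let its inputs be polynomials in $\Q[M]$ evaluated at an integer $M$. There is a positive integer $M_0$ such that, for all large multiples $M$ of $M_0$, the run follows a single path and each number equals $g(M)$ for a fixed $g\in\Q(M)$.
\end{lemma}

\begin{proof}
We use induction on the steps. Arithmetic preserves the statement, and a rational function has constant sign for large $M$. For a floor, write $g=g_++c+g_-$, where $g_+$ is a polynomial without constant term, $c\in\Q$, and $g_-$ tends to zero. Enlarge $M_0$ to a multiple of the denominators of the coefficients of $g_+$. For large $M$ we then have $\lfloor g(M)\rfloor=g_+(M)+c-1$ if $c\in\Z$ and $g_-$ is eventually negative. Otherwise we have $\lfloor g(M)\rfloor=g_+(M)+\lfloor c\rfloor$.
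\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
For Low-Rank Recovery, we pass to the decision algorithm that verifies the returned matrix, as in Proposition~\ref{prop:quadratic}.

First consider rounding algorithms. For Gap Tensor Scaling, apply Lemma~\ref{lem:round} to the map~\eqref{eq:slices} with side $n$, $r=\lfloor n/6\rfloor$ and $\Theta=(0,1)^k$. The resulting circuits refute Conjecture~\ref{conj}. For Low-Rank Recovery, take $r=1$, $m=\lceil Cn\rceil$, and
\[
G(A_1,\dots,A_m,x)=\bigl(A_i,\ x^\top A_ix\bigr)_{i\le m}.
\]
Let $q=200n$, and let $a$ consist of sign matrices satisfying Fact~\ref{fact:rip}, followed by $x=0$. As in~\eqref{eq:rip}, the RIP holds throughout $\Theta$. The rational points of $\Theta$ at which some entry of $A_1$ has larger bit complexity than $xx^\top$ are dense, and at these points ``none'' is not allowed. Inputs with no solution are also dense, since $m>2n$. So Lemma~\ref{lem:round} applies, and its circuits break MQ.

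Now consider an integer algorithm. Multiplying the whole input by a large positive integer preserves the two kinds of instances used above. Given a rational input $y$, we simulate the algorithm on $My$ with $M$ an indeterminate, following the rules in the proof of Lemma~\ref{lem:multiples}. The acceptance probability equals that on $My$, for a suitable large integer $M$.

If $g\in\Q(M)$ has degree $e$, then $g(M)$ has bit complexity at least $e\log M-O_g(1)$, because any cancellation divides a fixed resultant. The input $My$ has bit complexity $\log M+O_y(1)$. So every function that arises has degree $\poly(N)$. Keeping fractions reduced by Euclid's algorithm, the simulation makes $\poly(N)$ operations on their coefficients. It is thus a rounding algorithm, and the first case applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}(a)]
Let $T_M$ have entries $M$ at positions $112$, $121$ and $211$, entry $1$ at position $222$, and zeros elsewhere. We use Cayley's hyperdeterminant~\cite{GKZ94}. It is a quartic form satisfying $\Det((g_1\otimes g_2\otimes g_3)T)=\prod_i\det(g_i)^2\Det(T)$, and $\Det(T_M)=4M^3$. So $T_M$ is outside the null cone, and a correct answer must be a scaling.

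Fix the coins. By Lemma~\ref{lem:multiples}, for large multiples $M$ of some $M_0$, any output matrices have entries in $\Q(M)$. Suppose they form an $\eps$-scaling for infinitely many such $M$, and let $S_M$ be the scaled tensor. The rational function $\Det(S_M)/\|S_M\|^4$ is bounded, and it is $M^3$ times a square. Its order at infinity is odd, so it tends to zero. Along these $M$, a limit point $S$ of $S_M/\|S_M\|$ therefore has $\Det(S)=0$ and $\rho_i(S)\succeq\frac{1-\eps}2I$.

Since $\Det(S)=0$, there are unit vectors $x,y,z\in\C^2$ with $S(x,y,\cdot)=S(x,\cdot,z)=S(\cdot,y,z)=0$. In unitary bases that begin with these vectors, every nonzero entry of $S$ has at most one index equal to $1$. So the first diagonal entries of the three marginals sum to at most $1$. This gives $3(1-\eps)/2\le1$, contrary to $\eps<1/3$. There are finitely many coin strings, so some $T_M$ defeats all of them.
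\end{proof}

\section{Conclusions and Open Problems}\label{sec:conc}

A strongly polynomial algorithm that recognizes the image of a polynomial map over $\Q$ also distinguishes that image from random points modulo every prime. Convex optimization has no such consequence, and under LPN this difference separates the two notions of polynomial time. We leave the following questions open.
\begin{itemize}
\item Does Conjecture~\ref{conj} follow from a standard assumption? A finite field test for slice rank $n^{0.51}$ would also be of interest, as it would have to avoid Theorem~\ref{thm:barrier}.
\item Our lower bounds do not cover exact square roots. Apart from Theorem~\ref{thm:tensor}(a), they also do not cover algorithms that rely on integer inputs and let the bit complexity grow superlinearly. Can either restriction be removed?
\item Can an $\eps$-scaling be computed with $\poly(n,1/\eps,\log b)$ arithmetic operations?
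\end{itemize}

\begin{thebibliography}{BGOWW18}
\small
\bibitem[BCSS98]{BCSS98} L.~Blum, F.~Cucker, M.~Shub, and S.~Smale. {\em Complexity and Real Computation}. Springer, 1998.
\bibitem[BFKL93]{BFKL93} A.~Blum, M.~Furst, M.~Kearns, and R.~Lipton. Cryptographic primitives based on hard learning problems. {\em CRYPTO}, 1993.
\bibitem[BGOWW18]{BGOWW18} P.~B\"urgisser, A.~Garg, R.~Oliveira, M.~Walter, and A.~Wigderson. Alternating minimization, scaling algorithms, and the null-cone problem from invariant theory. {\em ITCS}, 2018. arXiv:1711.08039.
\bibitem[BGP06]{BGP06} C.~Berbain, H.~Gilbert, and J.~Patarin. QUAD: A practical stream cipher with provable security. {\em EUROCRYPT}, 2006.
\bibitem[BILPS19]{BILPS19} M.~Bl\"aser, C.~Ikenmeyer, V.~Lysikov, A.~Pandey, and F.-O. Schreyer. Variety membership testing, algebraic natural proofs, and geometric complexity theory. arXiv:1911.02534, 2019.
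\bibitem[BP89]{BP89} E.~Bombieri and J.~Pila. The number of integral points on arcs and ovals. {\em Duke Math. J.}, 59, 1989.
\bibitem[BRS11]{BRS11} B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. {\em FOCS}, 2011.
\bibitem[CP11]{CP11} E.~Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. {\em IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem[CSS94]{CSS94} F.~Cucker, M.~Shub, and S.~Smale. Separation of complexity classes in Koiran's weak model. {\em Theoret. Comput. Sci.}, 133, 1994.
\bibitem[CT05]{CT05} E.~Cand\`es and T.~Tao. Decoding by linear programming. {\em IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem[DKNOV26]{DKNOV26} D.~Dadush, Z.~K. Koh, B.~Natura, N.~Olver, and L.~V\'egh. Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time. arXiv:2610.26073, 2026.
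\bibitem[DR24]{DR24} D.~Dadush and A.~Ramachandran. Strongly polynomial frame scaling to high precision. {\em SODA}, 2024. arXiv:2402.04799.
\bibitem[DTK23]{DTK23} I.~Diakonikolas, C.~Tzamos, and D.~M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. {\em STOC}, 2023.
\bibitem[EGOW18]{EGOW18} K.~Efremenko, A.~Garg, R.~Oliveira, and A.~Wigderson. Barriers for rank methods in arithmetic complexity. {\em ITCS}, 2018.
\bibitem[Fla62]{Fla62} H.~Flanders. On spaces of linear transformations with bounded rank. {\em J. London Math. Soc.}, 37, 1962.
\bibitem[GGNS23]{GGNS23} K.~Gajulapalli, A.~Golovnev, S.~Nagargoje, and S.~Saraogi. Range avoidance for constant depth circuits: Hardness and algorithms. {\em RANDOM}, 2023.
\bibitem[GKZ94]{GKZ94} I.~Gelfand, M.~Kapranov, and A.~Zelevinsky. {\em Discriminants, Resultants, and Multidimensional Determinants}. Birkh\"auser, 1994.
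\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Hoc94]{Hoc94} D.~Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. {\em Math. Oper. Res.}, 19, 1994.
\bibitem[JMD10]{JMD10} P.~Jain, R.~Meka, and I.~Dhillon. Guaranteed rank minimization via singular value projection. {\em NIPS}, 2010.
\bibitem[KT90]{KT90} E.~Kaltofen and B.~Trager. Computing with polynomials given by black boxes for their evaluations. {\em J. Symbolic Comput.}, 9, 1990.
\bibitem[Lau94]{Lau94} M.~Laurent. Linear forms in two logarithms and interpolation determinants. {\em Acta Arith.}, 66, 1994.
\bibitem[LQTZ26]{LQTZ26} Y.~Liu, Y.~Qiao, G.~Tang, and C.~Zhang. The planted tensor problem over finite fields: algorithms and cryptography. arXiv:2609.31256, 2026.
\bibitem[LSW00]{LSW00} N.~Linial, A.~Samorodnitsky, and A.~Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. {\em Combinatorica}, 20, 2000.
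\bibitem[LTF26]{LTF26} Y.~Li, J.~Tang, and C.~Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.
\bibitem[MST91]{MST91} Y.~Mansour, B.~Schieber, and P.~Tiwari. Lower bounds for computations with the floor operation. {\em SIAM J. Comput.}, 20, 1991.
\bibitem[Ope26]{Ope26} OpenAI. Preprint on strongly polynomial linear programming, 2026, as described in~\cite{LTF26}.
\bibitem[RFP10]{RFP10} B.~Recht, M.~Fazel, and P.~Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. {\em SIAM Rev.}, 52, 2010.
\bibitem[Tar86]{Tar86} \'E.~Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. {\em Oper. Res.}, 34, 1986.
\end{thebibliography}

\appendix

\section{Low-Rank Recovery in Weakly Polynomial Time}\label{app}

We use singular value projection~\cite{JMD10}, followed by rational reconstruction. Let $\lambda$ be the input length, and let $\kappa'=1/\|\M(e_1e_1^\top)\|_2^2$. By the RIP, $\kappa'\|\M(Z)\|_2^2/\|Z\|_F^2\in[9/11,11/9]$ for all nonzero $Z$ of rank at most $3r$. So the symmetric form $\langle X,Y\rangle-\kappa'\langle\M(X),\M(Y)\rangle$ has norm at most $2/9$ on any linear space of such matrices.

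Put $\delta=2^{-2\lambda-3}$ and start from $Z=0$. In each iteration, compute $W=Z+\kappa'\M^*(y-\M(Z))$. Replace $Z$ by a rational matrix $Z'$ of rank at most $r$ whose squared distance from $W$ is within $\delta^2$ of the minimum. Such a $Z'$ is obtained in polynomial time by rounding the factors of a truncated singular value decomposition. The quantity $1+\|Z\|_F$ grows by a factor of at most $2^{\poly(\lambda)}$ per iteration, so a fixed polynomial precision suffices for $O(\lambda)$ iterations.

Suppose there is a solution $Z^*$ of bit complexity at most $\lambda$. Then $\|Z'-W\|_F^2\le\|Z^*-W\|_F^2+\delta^2$. Expanding, and using the norm bound on the span of $Z$, $Z'$ and $Z^*$, we get
\[
\|Z'-Z^*\|_F^2\le2\langle W-Z^*,Z'-Z^*\rangle+\delta^2\le\tfrac49\,\|Z-Z^*\|_F\,\|Z'-Z^*\|_F+\delta^2 .
\]
Hence $\|Z'-Z^*\|_F\le\frac49\|Z-Z^*\|_F+\delta$. After $O(\lambda)$ iterations the error is below $2^{-2\lambda-1}$, and continued fractions recover each entry of $Z^*$. The algorithm outputs the reconstructed matrix if it is a solution, and ``none'' otherwise.

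\end{document}
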